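# The Complexity of Nonlocal Axioms in Dynamic Social Choice

Claude

*Autonomous unpublished manuscript*

**Abstract**

When each collective decision changes the preferences on which the next one is based, choosing a voting rule becomes a planning problem. Parkes and Procaccia showed that, with boundedly many alternatives and agent types, an optimal rule can be computed in polynomial time subject to anonymous local axioms, ontoness, or nondictatorship. They left the other nonlocal axioms open. We prove that under monotonicity, and also under neutrality, the problem is NEXP-complete for every fixed number $m\ge2$ of alternatives and five agent types. Hence, unconditionally, no deterministic polynomial-time algorithm approximates the optimal cost within any constant factor. For two alternatives we classify all sets of axioms that ask society to preserve relations satisfied by every individual: each gives a problem that is either in P or NEXP-complete.

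## 1 Introduction

A community that decides repeatedly also shapes its own future opinions. Consider an online group that chooses each week which of two campaigns to promote. Some members warm to the campaign that was chosen, some tire of it, and others change their minds for unrelated reasons. The organizers want a voting rule that does well in the long run. The members want a rule that they can regard as legitimate. At the very least, a campaign should not lose because it gained supporters.

**Axioms as constraints on planning.** Parkes and Procaccia [19] model this situation as a Markov decision process (MDP) on preference profiles. A deterministic stationary policy is then a social choice function, and axioms become constraints on the policy. There are exponentially many profiles. With boundedly many alternatives and types of behavior, however, one can often work with the number of agents of each type who hold each ranking. This gives polynomial-time algorithms for anonymous *local* axioms, which constrain each profile separately, and for ontoness and nondictatorship.

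Many central axioms of social choice compare decisions across profiles. The example given in [19] is monotonicity, and neutrality is another. The following question is left open there.

> *With boundedly many alternatives and types, under which nonlocal axioms can the optimum be computed in time polynomial in the number of agents?*

**Our results and techniques.** For two alternatives we answer the question for every set of *preservation axioms*. Such an axiom says that if each agent's opinions across several profiles satisfy a given relation, then so do the social decisions. Unanimity, monotonicity, neutrality, and lower bounds on the Nakamura number have this form.

The problem is in P when the axioms are local, when they become local once a vetoer is named, or when they allow only conjunctions, only disjunctions, or only parity rules. *In every other case it is NEXP-complete*, even to approximate, and even with five types, costs in $\{0,1\}$, and a polynomial horizon (Theorem 5.8). Since $\mathrm P\ne\mathrm{NEXP}$, the two sides of this dichotomy are provably different.

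For $m\ge3$ alternatives, any combination of the axioms defined in Section 2.1 that includes monotonicity or neutrality is NEXP-complete, and a single type suffices when $m\ge6$ (Theorem 6.1). Monotonicity also remains NEXP-complete for every fixed discount factor (Theorem 6.2).

The difficulty is that an instance offers very little to compute with. Each agent holds one bit, agents do not interact, and the cost depends only on a vote count. Our reduction rests on three ideas.

First, if some agents follow the winner and others oppose it, then the digits of the vote count record the most recent decisions. The cost function can therefore make the policy spell out a walk in a large graph.

Second, a nonlocal axiom prevents the policy from giving different answers to the same question at different times. The policy thus acts as an exponentially long proof, addressed by the opinions of a few slowly drifting agents.

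Third, such a proof can be checked by a verifier that has logarithmic memory and can neither see nor choose the address.

**Related work.** Boutilier and Procaccia [7] and Kulkarni and Neth [14] use social choice MDPs to characterize voting rules and reward functions, and Freeman et al. [11] study fairness in repeated decisions. We know of no earlier hardness result for the question above.

Forcing a policy to act identically in several states makes planning NP-hard in explicitly given models [16]. NEXP-hardness is known for succinct partially observable models [17] and for decentralized control, both exact [4] and approximate [24]. Those reductions design a large transition structure and an observation function. Here the state is fully observed, and the dynamics are described by at most twenty probabilities. Population control [5, 8, 13] also applies one action to many identical agents. There the agents' state space is part of the input, and the policy is unconstrained.

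Several of our tools are borrowed. Storing a word in the digits of a probability goes back to Rabin [23]. Lemma 4.2 is a gap version of the NEXP-hardness of dependency quantified formulas [20] (see also [15]). We derive it from the theorem of Babai, Fortnow, and Lund [1], using routing as in [21] and a sortedness test in the spirit of [10]. Lemma 4.4 uses a weak form of the Friedgut–Kalai–Naor theorem [12] and Berkowitz's slice functions [3]. Preservation of relations is the usual consistency requirement in judgment aggregation [9].

## 2 Preliminaries

### 2.1 Social choice

There are $n$ agents and $m$ alternatives. A *profile* gives each agent a strict ranking, and a *social choice function* maps profiles to alternatives. Such a function is:

- *monotone* if raising the winner in a ranking, with nothing else changed, keeps it the winner;
- *neutral* if it commutes with permutations of the alternatives;
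- *Pareto optimal* if it never elects an alternative that all agents rank below some fixed other alternative;
- *unanimous* if it elects any alternative that all agents rank first;
- *Condorcet-consistent* if it elects any alternative that beats every other by a strict majority;
- *onto* if every alternative is sometimes elected;
- *nondictatorial* if no agent always gets its first choice.

### 2.2 Preservation axioms

When the alternatives are $0$ and $1$, an agent *holds* the one it prefers, and a profile is a string $s\in\{0,1\}^n$. We order strings coordinatewise and write $\bar s$ for the complement.

A function $f$ *preserves* $\Gamma\subseteq\{0,1\}^r$ if $(f(s_1),\dots,f(s_r))\in\Gamma$ whenever $(s_1(i),\dots,s_r(i))\in\Gamma$ for every agent $i$. Monotonicity is preservation of $\le$, and neutrality is preservation of $\ne$. We call $f$ *$k$-proper* if it preserves $\{0,1\}^k\setminus\{1^k\}$. This means that for any $k$ profiles in $f^{-1}(1)$, some agent holds $1$ in all of them. We call $f$ a *veto function* if some agent holds $1$ in every profile of $f^{-1}(1)$. The *dual* of $f$ is $s\mapsto1-f(\bar s)$.

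The Boolean functions that preserve a given set of relations form a *clone*. We use Post's list of all clones [22] (tabulated in [6]), grouped as follows.

**Fact 2.1** ([22]). *Every Boolean clone $\mathcal C$ is of one of the following kinds.*

- (a) *$\mathcal C$ is defined by a subset of the conditions $f(0^n)=0$ and $f(1^n)=1$.*
- (b) *$\mathcal C$ contains only conjunctions and constants, only disjunctions and constants, or only affine functions over $\mathbb F_2$. There are finitely many such clones.*
- (c) *$\mathcal C$ or its dual is the class of veto functions or the class of unanimous veto functions.*
- (d) *$\mathcal C$ contains only monotone functions. It contains all monotone neutral functions, or else it or its dual contains all monotone unanimous veto functions.*
- (e) *$\mathcal C$ is the class of neutral functions or the class of unanimous neutral functions.*
- (f) *For some $k\ge2$, $\mathcal C$ or its dual is the class of $k$-proper functions or the class of unanimous $k$-proper functions.*

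We call the clones of kinds (a)–(c) *elementary*.

### 2.3 Proof checking and routing

**Fact 2.2** ([1]). *Every language in NEXP has a randomized polynomial-time verifier with oracle access to a proof $\{0,1\}^*\to\{0,1\}$. A yes-input is accepted with probability $1$ for some proof. A no-input is accepted with probability at most $1/2$ for every proof.*

**Fact 2.3** ([2]). *Every permutation of $\{0,1\}^d$ equals $\sigma_{2d-1}\circ\dots\circ\sigma_1$, where $\sigma_l$ is a permutation that changes no coordinate other than $i_l=\min(l,2d-l)$.*

We also use basic Fourier analysis on the cube [18].

## 3 The Model

In a *social choice MDP* [19], the states are profiles and the actions are alternatives. After each action, every agent independently draws a new ranking from a distribution that depends on its *type*, its current ranking, and the action.

We write rewards as negative costs. The cost $C(s,a)$ is *anonymous*, that is, invariant under all permutations of the agents. A *policy* is a social choice function $\pi$. Its cost is
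$$\mathbb E\sum_{t\ge0}\gamma^t\,C(s_t,\pi(s_t)),$$
where $s_0=\hat s$ is a given initial state and $0<\gamma<1$.

An instance lists the agents' types and initial rankings, the transition probabilities, the table of costs, $\gamma$, and a threshold. All numbers are rational. For a class $\mathcal C$ of social choice functions, $\mathrm{Plan}(\mathcal C)$ asks whether some policy in $\mathcal C$ has cost at most the threshold.

**Proposition 3.1.** *For every Boolean clone $\mathcal C$, $\mathrm{Plan}(\mathcal C)$ is in NEXP. If $\mathcal C$ is elementary and the number of types is bounded, an optimal policy and its cost can be computed in polynomial time.*

*Proof.* For the first statement, guess the table of $\pi$, check that $\pi\in\mathcal C$, and solve the linear system for its cost.

For the second, suppose that the types are split into boundedly many groups, and that the allowed actions depend only on the vote counts in the groups. The optimum can then be computed in polynomial time from the MDP on these counts [19, Theorem 4.10]. This covers kind (a). For kind (c), try each agent as the vetoer and give it a group of its own.

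A function of kind (b) is specified by a set $S$ of agents and at most one further bit. Permutations of the agents that preserve types and initial opinions change neither its cost nor its membership in $\mathcal C$. Up to these permutations there are polynomially many sets $S$. Evaluate each after splitting the types according to $S$. ∎

## 4 Blind Verification

Fix an NEXP-complete language and an input $x$. Asymptotic notation refers to $|x|\to\infty$. In this section we construct a verifier that is weak enough to be simulated by a social choice MDP.

### 4.1 Dependency formulas

**Definition 4.1.** A *dependency formula* of dimension $d\ge2$ consists of variables $1,\dots,J$, a set $I_j\subseteq[d]$ for each $j>d$, and clauses of at most three literals.

An *assignment* is a tuple of functions $g_j:\{0,1\}^d\to\{0,1\}$ such that $g_i(u)=u_i$ for $i\le d$, and $g_j$ ignores the coordinates in $I_j$ for $j>d$. Its *error* is the fraction of points $u$ at which $(g_j(u))_j$ violates some clause.

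**Lemma 4.2.** *One can compute from $x$, in polynomial time, a dependency formula with the following properties. For a yes-input, some assignment has error $0$. For a no-input, every assignment has error at least $1/\mathrm{poly}(|x|)$.*

*Proof.* We may assume that the verifier of Fact 2.2 uses $r$ coins and makes exactly $2^e=\mathrm{poly}(|x|)$ queries, all of the same length. Let $d=r+e$, and write $u=(\omega,j)$, where $\omega$ gives the coins and $j$ numbers a query. A *packet* consists of a query, called its *key*, and an answer bit. We introduce three groups of variables and constraints.

1. There is a vector of $2^e$ answers that ignores the coordinates of $j$, and a packet $G_0$. The verifier must accept with coins $\omega$ and these answers, and $G_0$ must be its $j$th query and answer.

2. For $1\le l\le 2d-1$ there is a packet $G_l$. There are also packets $H_l^0,H_l^1$ and a bit $z_l$, all three of which ignore coordinate $i_l$. We require $G_{l-1}=H_l^{u_{i_l}}$ and $G_l=H_l^{u_{i_l}\oplus z_l}$.

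3. For $i\in[d]$ there is a packet $K_i$ that ignores coordinates $i,\dots,d$. The key of $G_{2d-1}$ must be at most that of $K_i$ if $u_i=0$, and at least that of $K_i$ if $u_i=1$. If the keys are equal, the packets must be equal.

A polynomial-size circuit checks these constraints. We convert it into clauses by adding an unrestricted variable for each gate.

For a yes-input, take the answers from a correct proof. Use Fact 2.3 to sort the packets by key along the lexicographic order of the cube, with $z_l$ marking the points that $\sigma_l$ moves. Let $K_i(u)=G_{2d-1}(u_1\cdots u_{i-1}01\cdots1)$. All constraints then hold.

Conversely, consider an assignment of error $\varepsilon$, and call a point *good* if it violates no clause. Let $\sigma_l$ flip coordinate $i_l$ wherever $z_l=1$. This is a permutation because $z_l$ ignores that coordinate. If $u$ and $\sigma_lu$ are good, then $G_l(\sigma_lu)=G_{l-1}(u)$. Call $u$ *safe* if all $2d$ points $u,\sigma_1u,\sigma_2\sigma_1u,\dots$ are good. At most a $2d\varepsilon$ fraction of the points are unsafe.

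Suppose that two safe points have packets $G_0$ with the same key. These packets arrive at distinct good points, which first differ in some coordinate $i$ and therefore share $K_i$. By constraint 3, both packets equal this $K_i$. Thus the packets of all safe points agree with a single proof.

The verifier accepts this proof on every $\omega$ for which all the points $(\omega,j)$ are safe. For a no-input it follows that $2^e\cdot2d\varepsilon\ge1/2$. ∎

### 4.2 Blind testers

**Definition 4.3.** A *blind tester* of dimension $d$ is a layered directed graph with one node in its first layer. The nodes of the last layer are marked accepting or rejecting. Every other layer is of one of two kinds. In a *stir layer*, each node has one outgoing edge. A *query layer* has an index $j$, and each of its nodes has two outgoing edges, labeled $0$ and $1$.

The tester runs on an *oracle* $(g_j)_j$ of arbitrary Boolean functions on $\{0,1\}^d$. It has a hidden point $u$, initially $0^d$. At a query layer it follows the edge $g_j(u)$. At a stir layer, each coordinate of $u$ is independently replaced by a uniform bit with probability $1/d$.

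**Lemma 4.4.** *One can compute from $x$, in polynomial time, a blind tester with the following properties. For a yes-input, it accepts some oracle of monotone functions with probability $1-o(1)$. For a no-input, it rejects every oracle with probability $1-o(1)$.*

*Proof.* Take the formula of Lemma 4.2, with one oracle function per variable. Let $h_j=(-1)^{g_j}$ and $\rho=1-1/d$. Let $u$ be uniform, and let $u'$ result from $u$ by one stir. The following random variables are our *tests*:

- (T1) $h_i(u)$ and $h_i(u)h_i(u')-\rho$, for $i\le d$;
- (T2) $h_i(u)h_l(u)$, for $i<l\le d$;
- (T3) $h_j(u)h_j(u')\,\big(h_i(u)h_i(u')-\rho\big)$, for $j>d$ and $i\in I_j$;
- (T4) for each clause, the indicator that it is violated at $u$.

For an assignment of error $0$, every test has mean $0$.

**Claim 4.5.** *There is $\delta=1/\mathrm{poly}(|x|)$ such that, for a no-input and any oracle, some test has mean greater than $\delta$ in absolute value.*

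*Proof.* Suppose not, and let $\zeta=2\sqrt{d\delta}$. Fix $i\le d$, and let $\nu=\sum_{|S|\ge2}\hat h_i(S)^2$. By (T1),
$$\rho-\delta\le\sum_S\rho^{|S|}\hat h_i(S)^2\le\delta^2+\rho-\rho(1-\rho)\nu,$$
so $\nu\le\zeta^2$.

The discrete derivative of $h_i$ in direction $l$ takes values in $\{0,\pm1\}$. It has mean $\hat h_i(\{l\})$ and variance at most $\nu$. Hence each $\hat h_i(\{l\})$ is within $\zeta$ of $\{0,\pm1\}$. The squares of these $d$ coefficients sum to at least $1-\delta^2-\zeta^2$, which exceeds $d\zeta^2$ for small $\delta$. One of them therefore has absolute value at least $1-\zeta$. So $h_i$ differs from some function $\pm(-1)^{u_l}$ on at most a $\zeta/2$ fraction of the points.

By (T2), different indices $i$ give different coordinates $l$. Permuting and negating coordinates preserves the law of $(u,u')$, so we may assume that $h_i$ is close to $(-1)^{u_i}$. Replace $h_i$ by $(-1)^{u_i}$ for every $i\le d$. Each test reads at most four values, so all means remain $O(\zeta)$. The mean of (T3) is now
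$$(1-\rho^2)\sum_{S\ni i}\rho^{|S|-1}\hat h_j(S)^2\ \ge\ \frac1{3d}\,\Pr[\text{flipping }u_i\text{ changes }h_j].$$

Thus each coordinate in $I_j$ has influence $O(d\zeta)$ on $h_j$. Resampling all of them changes $h_j$ with probability $O(d^2\zeta)$, and so does some way of fixing them. After fixing them for each $j$, we have an assignment that violates each clause on an $O(d^2\zeta)$ fraction of the points. For a sufficiently small inverse polynomial $\delta$, this contradicts Lemma 4.2. ∎

The tester estimates the means one after another, and rejects if some estimate exceeds $\delta/2$ in absolute value. To draw a sample, it stirs $\lceil d\ln(16d/\delta)\rceil$ times, reads the values at $u$, stirs once, and reads the values at $u'$.

Given the past, $u$ is within total variation distance $\delta/16$ of uniform. Tests take values in $[-2,2]$, so the conditional mean of the sample is within $\delta/4$ of the true mean. By Azuma's inequality, polynomially many samples make all estimates accurate to within $\delta/2$ with probability $1-o(1)$. A node records only a running sum of multiples of $1/d$, the answers for the current sample, and a rejection flag. The tester therefore has polynomial size.

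It remains to make the oracle monotone. Let $|u|$ be the number of ones in $u$. For any Boolean function $g$, the functions $\mathbf 1[|u|+g(u)>l]$ and $\mathbf 1[|u|>l]$, for $0\le l\le d$, are monotone, and their sum modulo $2$ is $g$. Replace each index $j$ by $2d+2$ new indices, and let the tester compute $g_j$ as the parity of their answers. A yes-input now has a monotone oracle. Every new oracle induces an old one, so the guarantee for no-inputs is unaffected. ∎

## 5 Two Alternatives

We now turn the tester into a social choice MDP. The construction has two modes. *Clock mode* handles monotonicity. *Mirror mode* has a constant parameter $k\ge2$ and handles $k$-properness and, for $k=2$, neutrality. In clock mode we set $k=2$.

### 5.1 The script

Let the tester have $Q\ge\max(|x|,d)$ nodes, and let $D=11Q+1$ and $W=Q^6$. The *script* is a directed graph whose vertices we call *cells*. A *plain* cell has one outgoing edge, labeled $0$. A *branching* cell has an index and two outgoing edges, labeled $0$ and $1$. Each node $q$ of the tester has a cell $[q]$, and the cells are connected as follows.

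- The script starts with two plain cells, which lead to the cell of the tester's first node.
- If $q$ is a stir node, then $[q]$ begins a *stir chain* of $W$ plain cells, which leads to the cell of $q$'s successor.
- If $q$ is in the last layer, then $[q]$ is plain and leads to the *final cell*, a plain cell with a loop. We call $[q]$ *rejecting* if $q$ is.
- Each ordered pair $(q,q')$ of query nodes with a common index $j$, possibly with $q=q'$, has a *corridor*. This is a chain of eight plain cells followed by a branching cell of index $j$, called its *checkpoint*.
- If $q$ is a query node of index $j$, then $[q]$ is a branching cell of index $j$, called a *claim*. Its edge $b$ begins the *route* $(q,b)$, which leads to the cell of $q$'s $b$-successor. Route $(q,1)$ passes once through every corridor $(q,q')$, leaving by edge $1$. Route $(q,0)$ passes once through every corridor $(q',q)$, leaving by edge $0$.

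Thus any two opposite claims about the same oracle function share a corridor. Each corridor lies on exactly two routes, which we call its $1$-route and its $0$-route.

Walks begin at the start of the script, and their cells are numbered $0,1,2,\dots$. A walk is *faithful* if it never switches routes. We pad each route with private plain cells so that, together with its claim, it has $D$ cells. Since the tester is layered, the number of $[q]$ is then the same in all faithful walks that visit it. We place the padding so that checkpoints get even numbers on their $1$-routes and odd numbers on their $0$-routes.

There are $O(Q^7)$ cells. Give them distinct names of $\ell=\lceil8\log_2Q\rceil$ bits, and encode each name by $0\mapsto01$ and $1\mapsto10$. Leaving a cell by edge $b$ produces the *block*
$$011110\ \cdot\ (\text{encoded name})\ \cdot\ b,$$
whose length $L=2\ell+7$ is odd.

The *transcript* of a walk is the action sequence obtained by concatenating its blocks. In mirror mode, the odd-numbered blocks are first complemented. The *position* at time $t$ consists of the cell numbered $\lfloor t/L\rfloor$ and the offset $t\bmod L$. At the last step of a block, $t$ has the same parity as the number of the block. Every faithful walk reaches the final cell before time $2^L$.

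The *window* of an action sequence $a_0,\dots,a_{t-1}$ consists of its last $2L$ actions, padded on the left with blanks if $t<2L$.

**Lemma 5.1.** *The window of a transcript at time $t$ determines the position. In mirror mode it also determines the parity of $t$.*

*Suppose, in mirror mode, that windows of transcripts at times $t$ and $t'$ differ by exchanging $0$ and $1$. Then either $t=t'=0$, or the positions are equal and $t,t'$ have opposite parities.*

*Proof.* A window with blanks determines $t<2L$, and the first two cells are fixed. If $t\ge1$, such a window contains the first action, which is always $0$, so its complement does not occur.

Now let $t\ge2L$. Four equal consecutive symbols occur only at offsets $1,\dots,4$ of a block. The window contains the last complete block, so it reveals the block boundaries and whether that block is complemented. It therefore reveals the block's name and edge, and hence the current cell. Complementing the window changes only the parity of the block's number. ∎

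### 5.2 The agents and the costs

Let
$$N=4^{7L},\qquad\Delta=4^{-2L},\qquad\kappa=\frac{\Delta}{20k},\qquad c=\frac4{3k-2},\qquad\gamma=1-2^{-L-1}.$$
Let $\beta=1/2$ if $k=2$, and $\beta=0$ otherwise.

Let $M$ be the least positive integer with $(1-1/M)^{WL}\ge1-1/d$, and let $\eta=1/M$. Then $WL<M\le dWL$. By minimality, $(1-\eta)^{WL}$ exceeds $1-1/d$ by at most $WL/(M(M-1))\le1/W$.

The agents respond to an action $a$ as follows.

- There are $N$ *contrarians*. With probability $3/4$ a contrarian adopts $1-a$, and otherwise it keeps its opinion. Initially a $\beta$ fraction hold $0$.
- There are $2N/c$ *conformists*. With probability $3/4$ a conformist draws a new opinion, which is $0$ with probability $c(1-a)$. Otherwise it keeps its opinion. Initially a $\beta$ fraction hold $0$.
- There are $d$ *drifters*, who initially hold $0$. With probability $\eta$ a drifter replaces its opinion by a uniform bit. In mirror mode it then flips its opinion, whether or not it was replaced.
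- In clock mode only, there are $3N$ *clocks*, who start at $0$ and flip at every step. There are also two *stubborn* agents, who hold $0$ and $1$ respectively and never change.
- For $k\ge3$ only, there are $\lfloor\kappa N/2\rfloor$ *gatekeepers*, who initially hold $0$. For them, opinion $1$ is permanent. Opinion $0$ survives action $0$ with probability $1/(k-2)$, and never survives action $1$.

There are polynomially many agents and at most five types.

The *hidden point* at time $t$ is the string of the drifters' opinions, complemented if we are in mirror mode and $t$ is odd. Each of its coordinates is resampled with probability $\eta$ per step, independently of the actions and of the other agents.

A stir chain simulates a stir up to total variation distance $d/W$. On a faithful walk, the probability of a resampling outside the stir chains and before the final cell is $O(dQD/W)$. Both $Qd/W$ and $dQD/W$ are $o(1)$, which gives the following.

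**Observation 5.2.** *Each layer of the tester occupies the same time interval in all faithful walks. The hidden point can be coupled with the tester's point so that, with probability $1-o(1)$, they are equal throughout the interval of every query layer.*

For an action sequence $a_0,\dots,a_{t-1}$, define
$$X=\beta4^{-t}+3\sum_{i=1}^t4^{-i}a_{t-i},\qquad Y=\beta4^{-t}+3\sum_{i=1}^t4^{-i}(1-a_{t-i}).$$
Then $X+Y\le1$, with equality if $k=2$. Complementing the actions exchanges $X$ and $Y$.

For $t\ge1$, a state is *typical* for the sequence if:

- the fraction of contrarians holding $0$ is within $\kappa$ of $X$;
- the fraction of conformists holding $0$ is within $c\kappa$ of $cY$;
- the fraction of gatekeepers holding $0$ is within $\kappa$ of $(k-2)^{-t}$ if all actions were $0$, and is zero otherwise;
- the clocks hold $t\bmod2$, and the stubborn agents hold their initial opinions.

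Only $\hat s$ is typical for the empty sequence.

**Lemma 5.3.**

1. *Whichever action is taken, a typical state is followed by a state that is typical for the extended sequence, except with probability $\xi=\exp(-\Omega(4^L))$.*
2. *If two action sequences have different windows, their values of $X+2Y$ differ by at least $\Delta/2$.*
3. *The number of zeros in a typical state determines the window and, in clock mode, the parity of $t$. Both can be computed in polynomial time.*

*Proof.* For part 1, the expected deviation of a fraction from its target shrinks in one step by a factor of at least $2$. The only exception is the gatekeepers for $k=3$, who are deterministic. Each of the three groups has $\Omega(\kappa N)$ members. By Hoeffding's inequality, the new fluctuation exceeds half the tolerance with probability $\exp(-\Omega(\kappa^3N))$, and $\kappa^3N=\Omega(4^L)$.

For part 2, write $X+2Y=3\sum_{i\ge1}4^{-i}\omega_i$, where $\omega_i=2-a_{t-i}$ for $i\le t$ and $\omega_i=3\beta$ for $i>t$. The three possible digits form an arithmetic progression with difference $\theta\in\{1/2,1\}$. For a window $w$, let $I(w)$ be the interval of sums obtained when the first $2L$ digits are given by $w$ and the others vary between the extreme digits. If two windows first differ at digit $i\le2L$, their intervals are separated by at least
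$$3\theta4^{-i}-2\theta4^{-i}\ge\Delta/2.$$

For part 3, divide the number of zeros by $N$. The clocks contribute $3$ or $0$, according to the parity of $t$. The remainder is within $4\kappa<\Delta/4$ of $X+2Y\in[0,2]$. This identifies the contribution of the clocks and the interval $I(w)$, and there are only polynomially many windows. ∎

We can now define anonymous costs. Suppose that the number of zeros decodes to the window of a transcript. It then determines the position and the parity of $t$, and we *prescribe* an action as follows.

- At the last step of a claim, nothing is prescribed.
- At the last step of a checkpoint, we prescribe the action that takes edge $1$ if $t$ is even and edge $0$ if $t$ is odd. In mirror mode this is always action $1$. In clock mode it is the action opposite to the clocks' opinion.
- At every other step, we prescribe the next action of the transcript.

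The cost is $1$ if a prescription is disobeyed, or if the position is the first step of a rejecting cell. All other costs are $0$. A window meets at most three blocks, so the table of costs can be computed in polynomial time.

### 5.3 No-inputs are costly

Throughout this subsection $\pi$ is monotone in clock mode. In mirror mode it is $k$-proper or, if $k=2$, either $2$-proper or neutral.

Fix a corridor $v$. Let $b_1,\dots,b_{9L-1}$ be the actions taken in it before its last step on its $1$-route, listed from latest to earliest. Let $x_v=3\sum_i4^{-i}b_i$. On the $0$-route these actions are the same in clock mode and complemented in mirror mode.

For $u\in\{0,1\}^d$, let $\mu_1(v,u)$ be the following product distribution on states. Contrarians hold $0$ with probability $x_v$, and conformists hold $0$ with probability $c(1-x_v)$. The drifters hold $u$, clocks hold $0$, gatekeepers hold $1$, and stubborn agents hold their initial opinions.

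We obtain $\mu_0(v,u)$ from $\mu_1(v,u)$ as follows. In clock mode, set the clocks to $1$. In mirror mode, replace $x_v$ by $1-x_v$ and $u$ by $\bar u$.

Suppose that a faithful walk traverses $v$ on its $b$-route with hidden point $u$. Condition on the state on entry. At the last step, the contrarians and conformists are independent, and their marginals are within $4^{-(9L-1)}$ of those in $\mu_b(v,u)$. Since there are $O(4^{7L})$ of them,
$$\text{the state at the last step is within total variation distance }o(1)\text{ of }\mu_b(v,u).\tag{1}$$

Let $p_b(v,u)$ be the probability under $\mu_b(v,u)$ that $\pi$ takes the action prescribed at that step. Let $\mu_*$ be the distribution of the state that follows $\hat s$ and action $0$, and let $\varphi=\Pr_{\mu_*}[\pi=0]$. The next lemma is the only place where the argument for no-inputs uses the axioms.

**Lemma 5.4.** $p_1(v,u)+p_0(v,u)\le1+(k-2)\varphi$.

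*Proof.* In clock mode, couple $s\sim\mu_1$ and $s'\sim\mu_0$ so that they differ only in the clocks. Then $s\le s'$, so we cannot have both $\pi(s)=1$ and $\pi(s')=0$.

In mirror mode, consider the $k$ distributions $\mu_1,\mu_0,\mu_*,\dots,\mu_*$. For each agent, the $k$ probabilities of holding $0$ sum to at least $1$. For contrarians and drifters, the first two already sum to $1$. For gatekeepers the sum is $(k-2)\cdot\frac1{k-2}$. For conformists it is $c+(k-2)\frac{3c}4=1$.

We can therefore couple the distributions, independently across agents, so that every agent holds $0$ in at least one of the $k$ profiles. For $k=2$ all sums are exactly $1$, and the two profiles are complementary. In every case $\pi$ must elect $0$ in one of the profiles. Hence $(1-p_1)+(1-p_0)+(k-2)\varphi\ge1$. ∎

**Lemma 5.5.** *If $x$ is a sufficiently long no-input, then $\pi$ has cost at least $1/(10k)$.*

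*Proof.* The *guided run* follows a faithful walk. It lets $\pi$ choose the last action of each claim, and takes the walk's own action at every other step. It *fails* if, before the final cell, $\pi$ disagrees with its action or it enters a rejecting cell.

The actual run of $\pi$ coincides with the guided run up to the first failure, where it pays $1$ if the state is typical. This happens before time $2^L$, and $\gamma^{2^L}\ge1/2$. The cost of $\pi$ is thus at least $\frac12(\Pr[\text{fail}]-2^L\xi)$. It suffices to prove that $\Pr[\text{fail}]\ge1/(4k)$.

Every transcript begins with $01$, so $\Pr[\text{fail}]\ge\varphi$. We may therefore assume that $\varphi<1/(4k)$. Lemma 5.4 then gives $p_1+p_0\le5/4$.

Define an oracle by setting $g_j(u)=1$ if and only if some query node $q'$ of index $j$ has $p_1(v,u)>5/8$ for every corridor $v$ on route $(q',1)$. We claim that for every query node $q$ of index $j$,
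$$b\ne g_j(u)\ \Longrightarrow\ p_b(v,u)\le5/8\ \text{ for some corridor }v\text{ on route }(q,b).\tag{2}$$
For $b=1$ this is the definition. For $b=0$, let $q'$ witness $g_j(u)=1$. The corridor $v=(q',q)$ lies on both routes $(q',1)$ and $(q,0)$, so $p_0(v,u)<5/4-5/8$.

By Observation 5.2 and Lemma 4.4, with probability $1-o(1)$ the hidden point is constant during each query layer, and the tester rejects $g$ when run on these points. Condition on such a trajectory of the hidden point.

If the guided run leaves every claim by the edge $g_j(u)$, it enters a rejecting cell. Otherwise, condition further on the history up to the first claim that it leaves by the other edge. By (2), the route ahead contains a corridor with $p_b\le5/8$. By (1), the run fails at its checkpoint with probability at least $3/8-o(1)$. Hence $\Pr[\text{fail}]\ge3/8-o(1)\ge1/(4k)$. ∎

### 5.4 Yes-inputs are cheap

Now let $x$ be a yes-input, and let $(g_j)_j$ be the monotone oracle of Lemma 4.4. We define a partial policy $\pi_0$. Its domain consists of the states that are typical for some prefix of a transcript. When $k\ge3$ and the prefix has length $1$, we also require that all drifters hold $1$.

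On its domain, $\pi_0$ continues the transcript, leaving each branching cell of index $j$ by the edge $g_j(u)$, where $u$ is the current hidden point. This is well defined by Lemmas 5.1 and 5.3.

Let $y$ be the string of the drifters' opinions. At the last step of a branching cell, the action of $\pi_0$ is $g_j(y)$, except at odd times in mirror mode, when it is $1-g_j(\bar y)$. Both are monotone in $y$.

**Lemma 5.6.**

1. *If $k=2$, in either mode, $\pi_0$ extends to a monotone neutral function.*
2. *In clock mode, $\pi_0$ extends to a monotone unanimous veto function.*
3. *If $k\ge3$, the function that equals $1$ exactly on $\pi_0^{-1}(1)\cup\{1^n\}$ is a unanimous $k$-proper extension of $\pi_0$.*

*Proof.* Let $k=2$, and let $s\le s'$ be in the domain. Comparing contrarians gives $X\ge X'-2\kappa$, and comparing conformists gives $Y\ge Y'-2\kappa$. Since $X+Y=X'+Y'=1$, the values of $X+2Y$ differ by at most $2\kappa$. By Lemma 5.3 the windows are equal. For a given window, the action is constant or monotone in the drifters. Therefore
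$$s\le s'\ \Longrightarrow\ \pi_0(s)\le\pi_0(s').\tag{3}$$

Part 2 follows by taking the upward closure of $\pi_0^{-1}(1)$. The vetoer is the stubborn agent who holds $1$.

For part 1, we show that the coalitions $\{i:s(i)=\pi_0(s)\}$ intersect pairwise. A maximal intersecting family that contains them is upward closed and contains exactly one set from each complementary pair. It therefore defines the required function.

If $\pi_0(s)\ne\pi_0(s')$, the two coalitions intersect by (3). If the actions are equal and we are in clock mode, the coalitions share a stubborn agent.

It remains to treat equal actions in mirror mode. Disjointness then means that $s\le\bar s'$ if the action is $1$, and $s\ge\bar s'$ if it is $0$. The contrarians and conformists of $\bar s'$ are typical for the complemented action sequence. The argument for (3) thus shows that the windows of $s$ and $s'$ are complementary. The state $\hat s$ is incomparable with its complement, so Lemma 5.1 gives equal positions and opposite parities.

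Since the actions are equal, the position is the last step of a branching cell. Taking $s$ to be the state at the even time, the two actions are $g_j(y)$ and $1-g_j(\bar y')$. By monotonicity of $g_j$, they cannot both be $1$ if $y\le\bar y'$, or both be $0$ if $y\ge\bar y'$. This proves part 1.

For part 3, note first that $1^n$ is never typical. Otherwise $X+2Y\le3\kappa$, and Lemma 5.3 would force the sequence to be empty, whereas $\hat s\ne1^n$. So the stated function extends $\pi_0$.

It suffices to show that any $k$ states in $\pi_0^{-1}(1)$ have an agent who holds $1$ in all of them. Suppose not. None of these states belongs to time $0$, when the action is $0$. All gatekeepers hold $1$ from time $2$ on, and $(k-3)\big(\frac1{k-2}+\kappa\big)<1$. Hence at least $k-2$ of the states belong to time $1$, where $X=0$ and $Y=3/4$. Let $s,s'$ be the other two.

Every contrarian and every conformist holds $0$ in one of the $k$ states. Since $1/c=1+\frac34(k-2)$, this gives
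$$X+X'\ge1-k\kappa,\qquad Y+Y'\ge1-k\kappa.$$
Together with $X+Y\le1$ and $X'+Y'\le1$, we get $|X-Y'|\le k\kappa$ and $|Y-X'|\le k\kappa$. As $3k\kappa<\Delta/2$, the windows of $s$ and $s'$ are complementary.

As before, we may assume that $g_j(y)=1$ and $g_j(\bar y')=0$. Then $y\not\le\bar y'$, so some drifter holds $1$ in both $s$ and $s'$. It also holds $1$ in the states of time $1$, a contradiction. ∎

**Lemma 5.7.** *Each extension in Lemma 5.6 has cost $o(1)$.*

*Proof.* Consider first the ideal run that follows a walk and leaves every branching cell by the edge $g_j(u)$. We charge it $1$ whenever it disobeys the prescription at a checkpoint or enters a rejecting cell. Call a cell *busy* if it is neither final nor in a stir chain. There is at most one charge per visit to a busy cell.

Suppose that, from some cell onward, the hidden point is not resampled during busy cells. The walk then switches routes at most once, and reaches the final cell within $B=(Q+2)D$ busy cells.

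Divide the visits to busy cells into consecutive groups of $B$. Given the past, a group contains a resampling with probability at most $p=dB/W$. A group without a resampling is the last one. Runs whose first group contains a resampling therefore contribute at most
$$B\Big(p+\sum_{r\ge1}p^r\Big)=O(dB^2/W)=o(1)$$
to the expected number of charges. Every other run is faithful and follows the tester on $g$. By Observation 5.2 and Lemma 4.4, such runs contribute $o(1)$ as well.

The actual run agrees with the ideal run while it stays in the domain of $\pi_0$. It meets an atypical state by time $t$ with probability at most $t\xi$. This contributes at most $\xi/(1-\gamma)^2=o(1)$ to the cost.

For $k\ge3$ there is one other way to leave the domain: with probability at most $d\eta=o(1)$, some drifter holds $0$ at time $1$. The policy then elects $0$ and pays $1$. As long as the states remain typical, it keeps electing $0$ at no cost, because the window of $0^t$ for $t\ge2$ belongs to no transcript. ∎

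### 5.5 The dichotomy

**Theorem 5.8.** *Let $\mathcal C$ be a Boolean clone.*

1. *If $\mathcal C$ is elementary, then $\mathrm{Plan}(\mathcal C)$ is in P for every fixed number of types.*
2. *Otherwise $\mathrm{Plan}(\mathcal C)$ is NEXP-complete. Moreover, there is $\alpha>0$ such that, for every fixed $0<\varepsilon<\alpha$, it is NEXP-hard to distinguish optimal cost at most $\varepsilon$ from optimal cost at least $\alpha$. This holds with at most five types, costs in $\{0,1\}$, $1/(1-\gamma)\le n$, and transition probabilities with denominators at most $n$.*

*Proof.* Part 1 and membership in NEXP are Proposition 3.1. Exchanging the alternatives transforms the problem for a clone into the problem for its dual, so we may disregard duals in Fact 2.1.

For kind (d), use clock mode. For kind (e), use mirror mode with $k=2$. For kind (f), use mirror mode with the given $k$. In each case Lemma 5.5 applies to every policy in $\mathcal C$. Also, $\mathcal C$ contains one of the extensions of Lemma 5.6, because monotone neutral functions are unanimous and $2$-proper. Lemma 5.7 completes the proof, with $\alpha=1/(10k)$. ∎

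The reduction has polynomial size and $\mathrm{EXP}\subseteq\mathrm{NEXP}$, so the time hierarchy theorem gives an unconditional bound.

**Corollary 5.9.** *For every nonelementary clone there is $\lambda>0$ such that no deterministic algorithm running in time $2^{n^\lambda}$ approximates the optimal cost on these instances within any constant factor.*

## 6 More Alternatives and Fixed Discounting

Additional alternatives and stronger axioms do not remove the hardness.

**Theorem 6.1.** *Fix $m\ge3$ and any set of the axioms in Section 2.1 that includes monotonicity or neutrality. Part 2 of Theorem 5.8 holds for the class of functions satisfying these axioms. If $m\ge6$, it holds with a single type.*

*Proof.* Membership in NEXP follows as before. Start from the instance in clock mode if monotonicity is required, and otherwise from the instance in mirror mode with $k=2$. Let it have $n_0$ agents.

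Name the alternatives $0,\dots,m-1$, and represent opinion $b$ by the ranking $b\succ1-b\succ2\succ\dots\succ m-1$. Add $n_0+1$ agents for each of the rankings that begin $(0,1,2)$, $(1,2,0)$, and $(2,0,1)$ and continue in increasing order. In clock mode the new agents are stubborn. In mirror mode they exchange $0$ and $1$ at every step. They create a majority cycle that the original agents cannot overturn, so no reachable profile has a Condorcet winner.

The number of agents who prefer $0$ to $1$, taken modulo $n_0+1$, is the original number of zeros. The original costs can therefore be expressed anonymously. Actions other than $0$ and $1$ cost $1$ and change nothing.

For a no-input, let $f$ satisfy the axioms. At even and odd times it induces Boolean policies $\pi^{\rm even}$ and $\pi^{\rm odd}$, which elect $1$ exactly when $f$ does. In clock mode these are equal and monotone. In mirror mode, neutrality rules out $\pi^{\rm even}(s)=\pi^{\rm odd}(\bar s)=1$. This is all that Lemma 5.4 uses. The run of $f$ agrees with the induced run until $f$ pays for another alternative, so the proof of Lemma 5.5 applies.

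For a yes-input, let $h$ be the monotone neutral extension from Lemma 5.6. Say that $a$ *beats* $b$ if $h$ equals $1$ on the indicator of the original agents who prefer $a$ to $b$. Let $f$ elect the Condorcet winner of the whole profile if there is one. Otherwise let it elect the alternative that beats the most others, breaking ties by the first agent's ranking. On reachable profiles $f$ agrees with $h$, so its cost is $o(1)$.

The function $f$ is neutral and Condorcet-consistent, and hence unanimous, onto, and nondictatorial. If everyone prefers $a$ to $b$, then $a$ beats $b$ and everything that $b$ beats, so $f$ is Pareto optimal.

Finally, raising the winner preserves its status as a Condorcet winner and cannot create a different one. It also cannot lower the winner's score, raise another score, or hurt the winner in a tie. Thus $f$ is monotone.

If $m\ge6$, encode each agent's type in its order of the alternatives $3,4,5$, which never changes. One transition model then describes all agents, and the argument is unaffected. ∎

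So far the discount factor has been part of the input. For monotonicity it can be fixed, at the price of costs written in binary.

**Theorem 6.2.** *For every fixed rational $\gamma\in(0,1)$ and every clone $\mathcal C$ of kind (d), $\mathrm{Plan}(\mathcal C)$ is NEXP-complete with five types.*

*Proof.* Modify the script in clock mode so that both edges of each checkpoint lead to a new *exit* cell, whose edge $b$ continues the $b$-route. The value of $D$ leaves room for these cells. At the last step of an exit, prescribe the clocks' opinion, and let $\pi_0$ obey this prescription. This returns the walk to the route on which it entered, whatever happened at the checkpoint.

The new action is monotone in the state, so (3) and Lemma 5.6 still hold. The bound on the probability that the guided run fails is unchanged.

Consider walks that obey the prescriptions at exits. A corridor or exit cell can be visited at only two cell numbers, which have opposite parities. Every other nonfinal cell can be visited at only one. Thus, before the final cell, the position and the parity of $t$ determine $t<2^L$. Multiply the corresponding costs by $\gamma^{-t}$, and set all other costs to $0$. The new costs have polynomially many bits.

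On a no-input, the first failure contributes exactly $1$ if the state is typical, so the cost is again at least $1/20$. On a yes-input, the ideal run's cost is its expected number of charges, which is $o(1)$ as in Lemma 5.7. Atypical states contribute at most $\xi\gamma^{-2^L}/(1-\gamma)^2$. This is $o(1)$ because $\xi=\exp(-\Omega(4^L))$. ∎

## 7 Discussion

**Why symmetry cannot be recovered.** The algorithms of [19] return policies that depend only on vote counts in boundedly many groups. If such policies were always near-optimal under monotonicity or neutrality, they would be NP certificates for an NEXP-hard problem. This contradicts the nondeterministic time hierarchy theorem.

Corollary 5.9 concerns the optimal cost, but finding a policy without its cost is unlikely to be easier. If near-optimal policies always had polynomial-size circuits, one could enumerate, check, and evaluate these circuits in polynomial space. We would then have $\mathrm{NEXP}=\mathrm{PSPACE}$.

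**The role of feedback.** Suppose that $m=2$ and that transitions do not depend on the action. The cost is then an affine function of the policy's table. Average an optimal monotone policy over the permutations that preserve types and initial opinions. Some level set of the average is again optimal, and the best symmetric monotone policy can be found by a minimum cut on the grid of counts. The hardness of monotonicity therefore requires that decisions influence preferences.

**Unreachable states.** Parkes and Procaccia also raise the possibility of imposing axioms only on reachable profiles. This does not affect our lower bound in Theorem 5.8. Let every agent draw a uniform opinion with probability $n^{-4}$ per step. All profiles become reachable under every policy, and every policy's cost changes by at most $n^{-3}/(1-\gamma)^2\le1/n$.

**What remains open.** Our dichotomy concerns two alternatives. It does not cover anonymity of the policy, which is not a preservation axiom. The hard instances also use a highly irregular cost function. It is natural to ask whether monotonicity becomes tractable for specific objectives, such as reaching consensus, or for additive approximation with bounded costs and a fixed discount factor.

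## References

[1] L. Babai, L. Fortnow, and C. Lund. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity*, 1:3–40, 1991.

[2] V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

[3] S. J. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.

[4] D. S. Bernstein, R. Givan, N. Immerman, and S. Zilberstein. The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research*, 27(4):819–840, 2002.

[5] N. Bertrand, M. Dewaskar, B. Genest, H. Gimbert, and A. A. Godbole. Controlling a population. arXiv:1807.00893, 2018.

[6] E. Böhler, N. Creignou, S. Reith, and H. Vollmer. Playing with Boolean blocks, part I: Post's lattice with applications to complexity theory. *SIGACT News*, 34(4):38–52, 2003.

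[7] C. Boutilier and A. D. Procaccia. A dynamic rationalization of distance rationalizability. In *Proceedings of AAAI*, 2012.

[8] T. Colcombet, N. Fijalkow, and P. Ohlmann. Controlling a random population. arXiv:1911.01195, 2019.

[9] E. Dokow and R. Holzman. Aggregation of binary evaluations. *Journal of Economic Theory*, 145(2):495–511, 2010.

[10] F. Ergün, S. Kannan, S. R. Kumar, R. Rubinfeld, and M. Viswanathan. Spot-checkers. *Journal of Computer and System Sciences*, 60(3):717–751, 2000.

[11] R. Freeman, S. M. Zahedi, and V. Conitzer. Fair and efficient social choice in dynamic settings. In *Proceedings of IJCAI*, 2017.

[12] E. Friedgut, G. Kalai, and A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. *Advances in Applied Mathematics*, 29(3):427–437, 2002.

[13] H. Gimbert, C. Mascle, and P. Totzke. Optimally controlling a random population. arXiv:2411.15181, 2024.

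[14] K. Kulkarni and S. Neth. Social choice with changing preferences: Representation theorems and long-run policies. arXiv:2011.02544, 2020.

[15] N.-Z. Lee and J.-H. R. Jiang. Dependency stochastic Boolean satisfiability: A logical formalism for NEXPTIME decision problems with uncertainty. arXiv:1911.04112, 2019.

[16] M. L. Littman. Memoryless policies: Theoretical limitations and practical results. In *Proceedings of the 3rd International Conference on Simulation of Adaptive Behavior*, 1994.

[17] M. Mundhenk, J. Goldsmith, C. Lusena, and E. Allender. Complexity of finite-horizon Markov decision process problems. *Journal of the ACM*, 47(4):681–720, 2000.

[18] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[19] D. C. Parkes and A. D. Procaccia. Dynamic social choice with evolving preferences. In *Proceedings of AAAI*, 2013. Theorem numbers refer to the full version.

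[20] G. Peterson, J. Reif, and S. Azhar. Lower bounds for multiplayer noncooperative games of incomplete information. *Computers and Mathematics with Applications*, 41:957–992, 2001.

[21] A. Polishchuk and D. A. Spielman. Nearly-linear size holographic proofs. In *Proceedings of STOC*, 1994.

[22] E. L. Post. *The Two-Valued Iterative Systems of Mathematical Logic*. Princeton University Press, 1941.

[23] M. O. Rabin. Probabilistic automata. *Information and Control*, 6(3):230–245, 1963.

[24] Z. Rabinovich, C. V. Goldman, and J. S. Rosenschein. The complexity of multiagent systems: The price of silence. In *Proceedings of AAMAS*, 2003.
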